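# On Kernel Evaluations and Sample Complexity: a Lifting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** With leverage score sampling, a kernel method spends about $d$ kernel evaluations on each data point, where $d$ is the effective dimension. A task that needs $m$ examples then costs about $md$ evaluations. Matching lower bounds have been proved for a few tasks, one at a time. We prove a bound that does not depend on the task. First, we show that if a kernel is scaled by a polynomial in $1/d$ and added to a random kernel of rank $d$, then every adaptive algorithm making $T$ evaluations can be simulated by reading $\widetilde O(T/d)$ data points. Second, we use the simulation to turn sample complexity lower bounds into lower bounds on kernel evaluations that are larger by a factor $d$. The applications include learning with any margin loss, two-sample testing and the selection of Nyström centers.

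## 1 Introduction

Large scale kernel methods avoid computing most of the kernel matrix. The standard device is the Nyström approximation, which compares every point with a small set of centers. When the centers are drawn according to leverage scores, their number is essentially the effective dimension $d$ [3, 4]. Rudi, Calandriello, Carratino and Rosasco [1] gave a fast sampler, BLESS, and combined it with the solver FALKON [2] to reach optimal least squares rates from $n$ examples in time $\widetilde O(nd)$. The recipe is not specific to least squares: take as many examples as the statistical problem needs, and spend $d$ evaluations on each.

It is natural to ask whether this recipe is wasteful. An algorithm might do better by spending a few evaluations on each of many points, or by screening points cheaply before examining some of them closely. El Alaoui and Mahoney [3] asked whether the effective dimension is a lower bound for ridge regression. Fernández, Woodruff and Yasuda [7] proved that it is when the goal is to approximate the coefficient vector, and asked about statistical risk and about other kernel problems.

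Our first contribution is a simulation theorem that makes no reference to the problem being solved. We add a random Gram matrix of rank $d$, which we call a mask, to a matrix whose entries have size about $d^{-3}$. Any algorithm that adaptively evaluates $T$ entries of the sum can be simulated by reading $O(T\log(n)/d)$ of the $n$ points. With a further scaling by an arbitrarily small power of $n$, the number of points is $O(T/d)$. The scaling in the first statement depends on neither $n$ nor $T$. This matters for learning, because a signal scaled below $1/n$ cannot be detected by a regularized estimator in the first place.

Our second contribution is the statistical consequence. For every problem that is unaffected by masking, the number of evaluations needed at rank $2d$ is at least of order $d$ times the number of examples needed at rank $d$. It does not matter how the sample complexity bound was proved. In particular, in the setting of [1] with $\log n\lesssim d\le n^{1/6}$, optimal learning takes $\Omega(nd)$ evaluations. All results concern worst case kernels that are accessed only through their values on the data.

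## 2 From kernel evaluations to data points

We describe the two ways of accessing data that we compare, review earlier lower bounds, and then present the simulator and its guarantee.

### 2.1 Evaluating entries and reading points

An *evaluation algorithm* requests entries of a symmetric $n\times n$ matrix one at a time and receives their exact values. It may be adaptive and randomized, and its computation is unrestricted. A *reading algorithm* selects indices one at a time, and learns every entry whose two indices have both been selected.

If the matrix is positive semidefinite of rank $d$, reading $m$ points takes at most $m(d+1)$ evaluations. Indeed, keep a basis of the points read so far, evaluate each new point against itself and the basis, and add it to the basis if its Schur complement is nonzero. Leverage score sampling is the robust form of this fact. With $\widetilde O(m\,d_{\rm eff}(\lambda))$ evaluations it recovers the kernel matrix of $m$ points up to $\lambda m$ in operator norm [1, 4]. We study the converse, namely whether $T$ evaluations can be replaced by $T/d$ reads.

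### 2.2 Previous lower bounds

**Budgeted learning [5].** Cesa-Bianchi, Mansour and Shamir bound the error of kernel learners with a budget of evaluations, separately for several losses. Their bounds do not involve the effective dimension.

**Matrix approximation [6, 7].** Musco and Woodruff show that rank $k$ approximation with relative Frobenius error $\epsilon$ needs $\Omega(nk/\epsilon)$ entries. The work closest to ours is [7], which proves $\Omega(nd_{\rm eff}/\epsilon)$ for the coefficient vector of ridge regression, and a similar bound for kernel $k$-means. These arguments use the fact that the output says something about most individual points. They do not apply to a test or to a single prediction.

**Lifting theorems [8].** Transferring all lower bounds from a weak model to a strong one by a simulation is a standard paradigm in communication complexity. We borrow the paradigm and its name. The proofs are unrelated.

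### 2.3 Simulating a masked matrix

Let $H$ be an arbitrary symmetric matrix with $|H_{ij}|\le\beta$. Let $u_1,\dots,u_n\sim\mathcal N(0,I_N/N)$ be independent and unknown to the algorithm. The *masked matrix* is

$$\widehat K_{ij}=\langle u_i,u_j\rangle+H_{ij}.\tag{1}$$

The requested entries form a graph $G$ on $[n]$, possibly with loops. Fix $k\le N/2$. A point is *heavy* if it lies in more than $k$ edges, and *light* otherwise. An edge is light if it contains a light point. There are at most $2T/k$ heavy points, so the simulator can afford to read them.

The light edges are the difficulty. Each one reveals a little about $H$, and for large $T$ the total is not small, so they cannot be ignored. The mask cannot be treated as independent noise either, since a $k\times k$ block of it is far from having independent entries unless $N\gtrsim k^3$ [9]. (See [10] for other fixed sets of entries.)

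Our simulator inspects a fraction $1/k$ of the light edges and magnifies their effect by $k$. Let $E$ be the set of light edges. For $B\subseteq E$ and a function $F$ of $z\in\{0,1\}^E$, define $L_BF$ by eliminating the variables one at a time:

$$F\mapsto F|_{z_e=0}\quad (e\notin B),\qquad\quad F\mapsto k\,F|_{z_e=1}-(k-1)\,F|_{z_e=0}\quad(e\in B).$$

Let $\pi_E$ be the law of a random set that contains each $e\in E$ independently with probability $1/k$. Averaging over whether $e\in B$ gives $F|_{z_e=1}$. Hence

$$\textstyle\sum_{B\subseteq E}\pi_E(B)\,L_BF=F(1,\dots,1).\tag{2}$$

Let $P_{t,G}(z)$ be the law of the first $t$ answers, restricted to the event that the requests form $G$, when each light entry $H_e$ is replaced by $z_eH_e$. The precise definition, in Appendix A.2, includes a cutoff on the masks. By (2), $L_BP_{t,G}$ is an unbiased estimate of the true law. It involves only the entries in $B$ and the entries between heavy points. It is a signed measure, and the main step of the proof shows that its negative part is negligible.

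> **Algorithm 1: Simulator**
>
> **Input:** an evaluation algorithm $\mathcal A$ with budget $T$, and a threshold $k$.
>
> 1. Set $B=\emptyset$.
> 2. For $t=1,\dots,T$:
>    - (i) Let $e_t$ be the entry that $\mathcal A$ requests after the answers $c_1,\dots,c_{t-1}$. Set $G=\{e_1,\dots,e_t\}$.
>    - (ii) Read the heavy points of $G$. Remove from $B$ the edges that are no longer light.
>    - (iii) If $e_t$ is light, then with probability $1/k$ add it to $B$ and read its endpoints.
>    - (iv) Draw $c_t$ from the positive part of $L_BP_{t,G}$, conditioned on $c_1,\dots,c_{t-1}$.
> 3. Return the output of $\mathcal A$ on $c_1,\dots,c_T$.

Replacing weakly informative observations by rare exact ones is a known device when the noise is independent [11]. Here the noise is a matrix of low rank, and its entries are chosen adaptively.

### 2.4 Theoretical guarantees

The following is our main result.

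**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $2\le 2k\le N\le n$ and*

$$\beta\le\beta_*:=N^{-3}\,\big(2n^{k/N}\big)^{-C}.$$

*For every algorithm $\mathcal A$ making at most $T$ evaluations, there is a reading algorithm $\mathcal B$ such that, for every symmetric $H$ with $|H_{ij}|\le\beta$:*

*(a) the output of $\mathcal B$ on $H$ and the output of $\mathcal A$ on the masked matrix (1) are within total variation distance $n^{-10}$;*

*(b) $\mathcal B$ reads at most $2T/k+2Z$ points, where $Z\sim{\rm Binomial}(T,1/k)$.*

Two choices of $k$ are useful. For $k\approx N/\log n$, the threshold $\beta_*$ is of order $N^{-3}$, whatever $n$ and $T$ are. For $k$ a fixed fraction of $N$, the simulator reads $O(T/N)$ points on average, which matches Section 2.1 up to a constant. Side information that is independent of the masks, such as labels, can be given to both algorithms.

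Some polynomial scaling is necessary. Take $H_{ij}=\beta s_is_j$ with independent random signs $s_i$, and let $\mathcal A$ output the signs of the entries on $T$ disjoint pairs. Each output has correlation $\mathbb P(|\langle u_1,u_2\rangle|<\beta)\gtrsim\min(1,\beta\sqrt N)$ with the corresponding product $s_is_j$. A simulator obtains correlation only on pairs that it has read. So for $k\asymp N$ the theorem fails unless $\beta\lesssim N^{-3/2}$.

## 3 Lower bounds for learning with kernels

We now let the data be random. A reading algorithm then gains nothing by choosing which point to read, so reads become examples.

### 3.1 Masked learning problems

Let $K_0$ be a kernel on $X$ with $K_0(x,x)\le1$, and let $\rho$ be a distribution on $X\times\{\pm1\}$. To draw a *masked example*, take $(x,y)\sim\rho$, a uniform sign $s$, and $u\sim\mathcal N(0,I_N/N)$, all independent. Replace $u$ by $0$ if $\|u\|^2>2$. The input is $(u,s,x)$, the label is $sy$, and the kernel is

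$$K\big((u,s,x),(u',s',x')\big)=\tfrac14\big(\langle u,u'\rangle+\beta\,ss'K_0(x,x')\big).\tag{3}$$

This kernel is bounded by $1$, and its rank exceeds that of $K_0$ by at most $N$. If $f$ has norm $R$ for $K_0$, then $sf(x)$ has norm at most $2R/\sqrt\beta$ for $K$. For unlabeled data we omit $s$ and $y$. Throughout this section, $80\log n\le N\le n$, $1\le k\le N/2$ and $\beta\le\beta_*$.

**Theorem 2.** *Let $\mathcal A$ receive $n$ masked examples, see all their labels, and make at most $T$ evaluations. Let $m\ge18T/k$ be an integer. There is a procedure that receives the labels and the $K_0$-matrix of $m$ examples from $\rho$, and whose output is within total variation distance $2n^{-10}+2^{-m/3}$ of that of $\mathcal A$, for every $K_0$ and $\rho$.*

*The same holds when there is also a test input, and when the data consist of several independent samples, with $m$ examples supplied from each.*

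Consider any problem, meaning a set of acceptable outputs for each kernel and distribution. Suppose that an output acceptable after masking is also acceptable before masking, and take $N=d$. If instances of rank $2d$ can be solved with probability $3/4$ using $T$ evaluations, then Theorem 2 solves instances of rank $d$ with probability $2/3$ from $18T/k+12$ examples.

### 3.2 Optimality of the Nyström recipe

Let $\ell:\mathbb R\to[0,\infty)$ be any measurable loss with $\ell\le1$ on $[-1,1]$, and let $\mathcal E(f)=\mathbb E\,\ell(yf(x))$. A learner receives labeled examples and a test input, accesses the inputs through kernel evaluations, and returns a prediction in $[-1,1]$. It is *$(d,R,\epsilon)$-accurate* if its expected loss is at most $\inf_{\|f\|\le R}\mathcal E(f)+\epsilon$, for every distribution and every kernel of rank at most $d$ bounded by $1$.

Let $\mathsf S(d,R,\epsilon)$ be the smallest number of examples for which such a learner exists. Let $\mathsf Q_n(d,R,\epsilon)$ be the smallest number of evaluations when $n$ examples are available.

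**Theorem 3.** *For every such loss, if $n\ge\mathsf S(d,R,\epsilon)$ then*

$$\mathsf Q_n(d,R,\epsilon)\le(d+1)\big(\mathsf S(d,R,\epsilon)+1\big).$$

*Conversely, for $N=d$ and $1/n\le\epsilon\le1$,*

$$\mathsf Q_n\big(2d,\,2R/\sqrt{\beta},\,\epsilon\big)\ \ge\ \frac k{18}\Big(\mathsf S(d,R,2\epsilon)-3\log_2\frac2\epsilon-1\Big).$$

For example, the misclassification loss has $\mathsf S\asymp d/\epsilon^2$ for every $R>0$ and small $\epsilon$ [14]. Taking $k=\lfloor d/2\rfloor$ gives $\mathsf Q_n\asymp d^2/\epsilon^2$ whenever $n$ is large enough for learning to be possible. The next result collects further consequences. We write $C_\rho$ for the covariance operator and $d_\infty=\sup_{x,\lambda>0}\langle K_x,(C_\rho+\lambda)^{-1}K_x\rangle$.

**Corollary 1.** *Fix $A\ge1$ and $\alpha>1$. There is $c>0$ such that the following hold for all large $n$, for kernels and labels bounded by $1$.*

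*(a) Let $80\log n\le d\le n^{1/6}$. Suppose a learner has expected excess squared risk at most $Ad/n$ whenever the kernel has rank at most $2d$ and the regression function has norm at most $1$. Then it needs $c\,nd$ evaluations to train and make one prediction.*

*(b) Let $d=n^{1/(\alpha+1)}$. If the rank condition in (a) is replaced by $\sigma_j(C_\rho)\le j^{-\alpha}$ for all $j$, the learner needs $c\,n\,d^{\,1-3/(\alpha+2)}/\log n$ evaluations.*

*(c) Let $N=d$ and $\epsilon\le c$. Suppose a test decides with probability $3/4$, for all kernels of rank at most $2d$, whether two distributions are equal or some $f$ in the kernel space with $|f|\le1$ has means differing by at least $\epsilon$. Then it needs $c\,k\max\{d^{2/3}\epsilon^{-4/3},\,d^{1/2}\epsilon^{-2}\}$ evaluations.*

*(d) Let $N=d$, $D\ge100$ and $\lambda=\beta/(8D)$. There is a problem of rank $d+1$ with $d_\infty\le3d+D$ on which $c\,kD$ evaluations are needed to find, with probability $1/2$, at most $D/8$ centers among the data whose projection $P$ satisfies $\|(I-P)C_\rho^{1/2}\|^2\le\lambda$.*

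**Statistics.** The assumptions in (a) and (b) are those of [1, Theorem 2]. Each part of the corollary combines the simulation with a standard sample complexity bound, and needs no further analysis of kernel queries. The cost of this generality is the scaling by $\beta$. It restricts the range of $d$ in (a) and loses the factor $d^{3/(\alpha+2)}$ in (b).

**Computations.** FALKON-BLESS reaches excess risk of order $d/n$ in the setting of (a) with $\widetilde O(nd)$ evaluations, so its cost is optimal there up to logarithms. The bound also covers methods that return a coefficient vector, since these can predict with $n$ further evaluations. For $k\asymp d$ and $D\gg d$, the bound in (d) is $d\cdot d_\infty$. Up to logarithms, this is the cost of running BLESS on a uniform subsample of $d_\infty$ points.

## 4 Conclusions

We have shown that, after masking, kernel evaluations are worth no more than the data points that a Nyström method could process with the same budget. Lower bounds on evaluations therefore follow from lower bounds on sample size. Two questions remain open: (a) the best exponent in $\beta_*$, which lies between $3/2$ and $3$, and (b) what can be proved for algorithms that use the formula of the kernel or evaluate it at synthetic points, to which our results do not apply.

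## A Theoretical analysis for Algorithm 1

We prove the following version of Theorem 1, in which each mask is a small Gaussian perturbation of a known vector. Theorem 1 is derived from it in Section A.6.

**Theorem 4.** *Let $1\le k<N\le n$, $0<\theta\le2^{-7}n^{-20k/N}$ and $\tau=\theta^4/\sqrt k$. Let $a_1,\dots,a_n\in\mathbb R^N$ be known vectors, any $k+1$ of which form a matrix with singular values in $[\theta,1/\theta]$. Let the masks $u_i\sim\mathcal N(a_i,\tau^2I/N)$ be independent. There is an absolute constant $C_1$ such that, if $\beta\le\theta^{C_1}N^{-3}$, the answers produced by Algorithm 1 are within total variation distance $n^{-14}$ of the true answers.*

### A.1 Notation

We fix the random bits of $\mathcal A$. By stopping or padding it, we may assume that it requests exactly $T\le n^2$ distinct entries on every sequence of real answers. The graph $G_t$ of the first $t$ requests is a function of the first $t-1$ answers.

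For a signed measure, $\|\cdot\|_1$ is the total variation norm. Positive parts and conditional laws are chosen measurably in the parameters, which is possible on Borel spaces.

A function $F$ on $\{0,1\}^E$ with scalar, vector or matrix values has a unique expansion $F(z)=\sum_{S\subseteq E}F_S\,z^S$, where $z^S=\prod_{e\in S}z_e$. We set

$$\|F\|=\sum_{S\subseteq E}(2k)^{|S|}\,\|F_S\|_{\rm op},\qquad D_eF=F|_{z_e=1}-F|_{z_e=0}.$$

This norm dominates the supremum norm, and it does not increase when a variable is fixed to $0$ or $1$. It is submultiplicative, because $z^Sz^{S'}=z^{S\cup S'}$. On constants it is the usual norm.

### A.2 Definitions

Let $Q_i(u)=1+\|u_i-a_i\|^2/\tau^2$. The law $\gamma$ of the masks has density proportional to $\exp(-\frac N2\sum_iQ_i)$. With $p=\lceil N/k\rceil$, define

$$\mathcal G_j=\{u:\max_iQ_i(u)\le\theta^{-j}\},\qquad\Psi=\sum_i(\theta^3Q_i)^p,\qquad\chi=e^{-\Psi}.$$

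Let $\delta=n^{-19}$. Since $\theta^N\le\theta^p\le n^{-20}$,

$$\gamma(\mathcal G_1^c)\le\delta,\qquad\Psi\le\delta\ \text{ on }\mathcal G_2,\qquad\Psi\ge n^{20}\ \text{ outside }\mathcal G_4.\tag{4}$$

For the first bound, a chi-squared variable with $N$ degrees of freedom exceeds $sN$ with probability at most $(se^{1-s})^{N/2}$ for $s\ge1$, and this is at most $\theta^N$ for $s=1/\theta-1$. By (4), $\int(1-\chi)\,d\gamma\le2\delta$.

Let $G$ be a graph with $t$ edges, and let $E$ be its set of light edges. For $z\in\{0,1\}^E$, set $H^z_e=z_eH_e$ on $E$, $H^z_e=H_e$ on $G\setminus E$, and $H^z_e=0$ elsewhere. Run $\mathcal A$ for $t$ steps on the entries $\langle u_i,u_j\rangle+H^z_{ij}$. We define $P_{t,G}(z)$ as the image of $\chi\,d\gamma$ under the map from $u$ to the answers, restricted to $\{G_t=G\}$.

The state of the simulator after $t$ steps is a pair $(c,B)$ with $c\in\mathbb R^t$. We compare its law with the signed measure

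$$\mu_t(dc,B)=\pi_E(B)\,L_BP_{t,G}(dc)\qquad\text{on }\{G_t=G\}.$$

By (2), the marginal of $\mu_t$ on $c$ is the image of $\chi\,d\gamma$ under the true run. It is therefore within $2\delta$ of the true law of the answers in $\|\cdot\|_1$.

### A.3 Preliminary results

The first lemma gives a condition under which $L_B$ preserves positivity. Its proof adapts Dobrushin's induction for polymer models [12, 13].

**Lemma 1.** *Let $J:\{0,1\}^E\to(0,\infty)$, and suppose that $g_e=J|_{z_e=1}/J|_{z_e=0}-1$ satisfies $\|g_e\|\le1/(4k)$ for every $e$. Then, for all $B\subseteq E$ and all scalar $F$,*

$$L_BJ>0,\qquad|L_B(FJ)|\le\|F\|\,L_BJ.$$

*Proof.* For $A$ disjoint from $B$, let $L_B^A$ act as $L_B$, except that it sets the variables in $A$ to $1$. We prove both claims for every $L^A_B$ by induction on $|B|$. If $B=\emptyset$, the functional is a point evaluation and the claims are clear.

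Otherwise take any $e\in B$. Let $B'=B\setminus\{e\}$, $Z_0=L_{B'}^AJ$ and $Z_1=L_{B'}^{A\cup\{e\}}J$. By induction, $Z_0>0$ and

$$|Z_1-Z_0|=|L^A_{B'}(g_eJ)|\le Z_0/(4k).$$

Hence $L_B^AJ=Z_0+k(Z_1-Z_0)\ge\frac34Z_0>0$, and $Z_1\le\frac54Z_0\le2L_B^AJ$.

It suffices to prove the second claim for $F=z^S$. If $S\cap B=\emptyset$, then $L_B^A(z^SJ)$ equals $0$ or $L^A_BJ$. Otherwise choose the edge $e$ above in $S\cap B$. Then

$$|L_B^A(z^SJ)|=k\,\big|L_{B'}^{A\cup\{e\}}(z^{S\setminus\{e\}}J)\big|\le k(2k)^{|S|-1}Z_1\le(2k)^{|S|}L_B^AJ.\qquad\square$$

Next we move one vector so as to change its inner products by prescribed amounts. Let $W\in\mathbb R^{N\times q}$ have independent columns, with $0\le q\le k$. Let $w\in\mathbb R^N$ and $h=(h_0,h_1)\in\mathbb R\times\mathbb R^q$. Put $\Gamma=W^\top W$, $b=W^\top w$, and

$$r=w^\top w-b^\top\Gamma^{-1}b,\qquad r'=w^\top w+h_0-(b+h_1)^\top\Gamma^{-1}(b+h_1).$$

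When $r,r'>0$, define

$$M=W\Gamma^{-1}(b+h_1)+\sqrt{r'/r}\,\big(w-W\Gamma^{-1}b\big),\qquad\mathcal L=\frac{N-q-2}2\,\log\frac{r'}r.$$

Then $W^\top M=W^\top w+h_1$ and $\|M\|^2=\|w\|^2+h_0$.

Describe $w$ by $b$, by $\|w\|^2$, and by the direction of its component orthogonal to the columns of $W$. In these coordinates, Lebesgue measure has density proportional to $r^{(N-q-2)/2}$, and the move translates the first two coordinates. So $w\mapsto M$ has Jacobian $e^{\mathcal L}$, and its inverse is the move with $-h$.

**Lemma 2.** *There is an absolute constant $C_2\ge8$ such that the following holds with $\Lambda=\theta^{-C_2}$. Let the constant matrix $[W_0,w]$ have singular values in $[\theta/2,2/\theta]$. Let $W,\widetilde W,h,\widetilde h$ be functions of $z$ such that $W-W_0$, $\widetilde W-W_0$, $h$ and $\widetilde h$ all have norm at most $1/\Lambda$. Then the two corresponding moves of $w$ are defined for every $z$, and*

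$$\|M-\widetilde M\|+N^{-1}\|\mathcal L-\widetilde{\mathcal L}\|\le\Lambda\big(\|h-\widetilde h\|+\|h\|\,\|W-\widetilde W\|\big).$$

*In particular, $\|M-w\|\le\Lambda\|h\|$.*

*Proof.* At $(W,h)=(W_0,0)$ we have $\Gamma\succeq\theta^2I/4$ and $r=r'\ge\theta^2/4$. Allow $W$ and $h$ to take complex values, with transposes taken without conjugation. Since the norm is submultiplicative, there is an absolute $C'$ such that, on the ball $\|W-W_0\|,\|h\|<\theta^{C'}$, the Neumann series for $\Gamma^{-1}$ and $1/r$ converge and $\|r'/r-1\|\le1/2$. The series for $\sqrt{r'/r}$ and $\log(r'/r)$ then converge as well.

So $Y(W,h)=(M-w,\mathcal L/N)$ is holomorphic on this ball. Enlarging $C'$, it is bounded there by $\theta^{-C'}$. Also $Y(W,0)=0$.

Cauchy's estimate in $h$ gives $\|\partial_hY\|\le2\theta^{-2C'}$ for $\|h\|\le\theta^{C'}/2$, and therefore $\|Y\|\le2\theta^{-2C'}\|h\|$. Cauchy's estimate in $W$ then gives $\|\partial_WY\|\le4\theta^{-3C'}\|h\|$ on the ball of half the radius. The claim follows by changing $W$ first and then $h$. For the last statement, take $\widetilde W=W$ and $\widetilde h=0$. $\square$

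### A.4 Absorbing the light entries into the masks

From now on $C_1=3C_2$, so that $\beta\le\Lambda^{-3}N^{-3}$.

Fix a graph $G$, and assign each light edge to one of its light endpoints. Given $v\in\mathcal G_5$ and $z$, visit the light points in increasing order. At point $i$, apply the move to $w=v_i$ with the following data.

- The columns of $W$ are the current vectors of the neighbors $j\ne i$ of $i$.
- The entry of $h$ for an edge $e$ is $-z_eH_e$ if $e$ is assigned to $i$, and $0$ otherwise. The entry $h_0$ corresponds to the loop at $i$, and is $0$ if there is no loop.

Call the result $u=\Phi_z(v)$. By construction,

$$\langle u_i,u_j\rangle+H^z_{ij}=\langle v_i,v_j\rangle+H^0_{ij}\qquad\text{for all }ij\in G.\tag{5}$$

The Jacobian of $\Phi_z$ with respect to $\gamma$ is

$$J_z(v)=\exp\Big(\sum_i\mathcal L_i-\frac N2\sum_i\big(Q_i(u)-Q_i(v)\big)\Big),$$

where $\mathcal L_i=0$ for heavy $i$.

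**Lemma 3.** *Each $\Phi_z$ is well defined and injective on $\mathcal G_5$. Its image contains $\mathcal G_4$, and it maps $\mathcal G_5\setminus\mathcal G_2$ into $\mathcal G_1^c$. Moreover, for fixed $v\in\mathcal G_5$, as functions of $z$:*

*(a) $J_z(v)$ satisfies the hypothesis of Lemma 1;*

*(b) $\|\chi(\Phi_z(v))\|\le1$, and if $v\in\mathcal G_2$ then also $\|\chi(\Phi_z(v))-1\|\le1$.*

*Proof.* **Size of the moves.** Any $k+1$ of the vectors $v_i$ form a matrix within $\sqrt{2k}\,\tau\theta^{-5/2}\le\theta/2$ of the corresponding matrix of the $a_i$. Its singular values therefore lie in $[\theta/2,2/\theta]$, and the same holds for fewer columns.

Let $\omega=2\Lambda k^2\beta$, and note that $k\omega\le1/\Lambda$. Every move has $\|h\|\le2k^2\beta$. If the earlier moves have norm at most $\omega$, then the current $W$ is within $k\omega$ of its value at $v$, and Lemma 2 applies. By induction,

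$$\|u_i-v_i\|\le\omega\qquad\text{for all }i.$$

Expanding the square and using $2\|v_i-a_i\|/\tau\le Q_i(v)$, we obtain

$$\Big\|\frac{Q_i(u)}{Q_i(v)}-1\Big\|\le\frac{2\omega}\tau=4\Lambda\theta^{-4}k^{5/2}\beta\le\frac k{8N}\le\frac1{4p}.\tag{6}$$

In particular, $\Phi_z$ changes each $Q_i$ by at most a factor $2$. So it maps $\mathcal G_5\setminus\mathcal G_2$ into $\mathcal G_1^c$.

Each move is injective. The inverse of $\Phi_z$ performs the opposite moves in the opposite order, and it obeys the same estimates. It thus maps $\mathcal G_4$ into $\mathcal G_5$, which shows that the image of $\Phi_z$ contains $\mathcal G_4$.

**Influence of one edge.** Fix $e\in E$, and apply Lemma 2 to the restrictions $z_e=1$ and $z_e=0$. For each light $i$,

$$\|D_eu_i\|+N^{-1}\|D_e\mathcal L_i\|\le\Lambda\beta\,\mathbf 1\{e\text{ is assigned to }i\}+\omega\sum_{j\sim i}\|D_eu_j\|.$$

Let $\Sigma$ be the sum of the left side over all light $i$. Heavy points do not move, and each light point has at most $k$ neighbors. Hence $\Sigma\le\Lambda\beta+k\omega\Sigma$, and so $\Sigma\le2\Lambda\beta$.

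Next, $\|u_i-a_i\|\le2\tau\theta^{-5/2}$, which gives

$$\|D_eQ_i(u)\|\le4\theta^{-5/2}\tau^{-1}\|D_eu_i\|\le\Lambda\sqrt k\,\|D_eu_i\|.$$

Therefore

$$\|D_e\log J\|\le N\Lambda\sqrt k\,\Sigma\le2\Lambda^2N\sqrt k\,\beta\le1/(8k).$$

Since $g_e=\exp(D_e\log J)-1$, this proves (a).

**The cutoff.** By (6), $\|(Q_i(u)/Q_i(v))^p-1\|\le e^{1/4}-1\le1/2$. Hence $\|\Psi(u)-\Psi(v)\|\le\Psi(v)/2$, and

$$\|\chi(u)\|\le e^{-\Psi(v)}e^{\Psi(v)/2}\le1.$$

If $v\in\mathcal G_2$, then $\|\Psi(u)\|\le3\delta/2$ by (4), so $\|\chi(u)-1\|\le e^{3\delta/2}-1\le1$. $\square$

### A.5 Proof for Algorithm 1

**Lemma 4.** *For every $t$, the negative part of $\mu_t$ has mass at most $2\delta$.*

*Proof.* Fix $G$. Let $\Omega_G$ be the set of $v\in\mathcal G_5$ for which the run with masks $v$ and matrix $H^0$ has $G_t=G$. Let $c_G(v)$ be the answers of that run. Neither $\Omega_G$ nor $c_G$ depends on $z$.

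By (5), this run agrees with the run on $(\Phi_z(v),H^z)$ until an entry outside $G$ is requested. So one run has $G_t=G$ exactly when the other does, and in that case their answers coincide. Changing variables gives, for every Borel set $U$,

$$P_{t,G}(z)(U)=\int_{\Omega_G}\mathbf 1_U(c_G(v))\,J_z(v)\,\chi(\Phi_z(v))\,d\gamma(v)+R_G(z)(U).$$

The remainder $R_G(z)$ comes from masks outside the image of $\Phi_z$, and hence outside $\mathcal G_4$. By (4), its mass is at most $\exp(-n^{20})$. There are at most $2^{n^2}$ graphs. The absolute values of the coefficients of $\pi_E(B)L_B$, summed over $B$, total at most $3^{|E|}$. So the remainders contribute at most $6^{n^2}\exp(-n^{20})\le\delta$.

For the main term, Lemmas 1 and 3 give

$$L_B\big(J\cdot\chi\circ\Phi\big)\ge0\ \text{ on }\mathcal G_2,\qquad L_B\big(J\cdot\chi\circ\Phi\big)\ge-L_BJ\ \text{ on }\mathcal G_5\setminus\mathcal G_2.$$

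Since $L_BJ>0$, averaging over $B$ with (2) bounds the negative mass of the main terms by

$$\sum_G\int_{\Omega_G\setminus\mathcal G_2}J_{\mathbf 1}\,d\gamma=\sum_G\gamma\big(\Phi_{\mathbf 1}(\Omega_G\setminus\mathcal G_2)\big).$$

The sets on the right lie in $\mathcal G_1^c$. They are disjoint, because on the set indexed by $G$ the true run has $G_t=G$. By (4), the sum is at most $\delta$. $\square$

Steps (i) to (iii) of Algorithm 1 update the state by a Markov kernel $U_t$. Step (iv) appends an answer by a Markov kernel $V_t$. For a measure on states at time $t$, a bar denotes the marginal that omits $c_t$.

**Lemma 5.** $\mu_{t-1}U_t=\bar\mu_t$.

*Proof.* Work on the event $\{G_{t-1}=G',\ e_t=e\}$, which is determined by the first $t-1$ answers. Let $E'$ and $E$ be the sets of light edges of $G'$ and of $G=G'\cup\{e\}$. Degrees only grow, so $E\setminus\{e\}\subseteq E'$.

The first $t-1$ answers do not involve $H_e$. So on this event, the marginal of $P_{t,G}(z)$ equals $P_{t-1,G'}(z')$, where $z'=z$ on $E\setminus\{e\}$ and $z'=1$ on $E'\setminus E$.

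Removing the edges of $E'\setminus E$ from $B$ averages over their membership. As in (2), this sets their variables to $1$. If $e\in E$, both forms of the operation in $z_e$ leave unchanged a function that does not depend on $z_e$. So $e$ contributes only its factor in $\pi_E$, and this factor is supplied by step (iii). $\square$

*Proof of Theorem 4.* The measure $L_BP_{t,G}$ depends on $H$ only through the entries in $B$ and in $G\setminus E$. All their endpoints have been read, so step (iv) is legitimate.

By the definition of that step, $\overline{(\mu_t^+)}\,V_t=\mu_t^+$. Markov kernels do not increase $\|\cdot\|_1$, so Lemmas 4 and 5 give

$$\|\mu_{t-1}U_tV_t-\mu_t\|_1\le2\|\mu_t^-\|_1\le4\delta.$$

Let $\nu_t$ be the law of the state of the simulator. Then $\nu_t=\nu_{t-1}U_tV_t$ and $\|\nu_0-\mu_0\|_1\le2\delta$. Hence $\|\nu_T-\mu_T\|_1\le(4T+2)\delta$. The marginal of $\mu_T$ on the answers is within $2\delta$ of their true law. The total error is at most $8n^2\delta\le n^{-14}$. $\square$

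### A.6 Proof of Theorem 1

Take $\theta=2^{-7}n^{-60k/N}$ and $C\ge60C_1$. Then $\beta_*\le\theta^{C_1}N^{-3}$. Write $u_i=a_i+\tau\xi_i$, with independent $a_i\sim\mathcal N(0,(1-\tau^2)I/N)$ and $\xi_i\sim\mathcal N(0,I/N)$. The simulator draws the $a_i$ itself.

For a standard Gaussian $N\times(k+1)$ matrix and $s>0$, we have [15, Propositions A.3, 10.1 and 10.3]

$$\mathbb P(s_{\min}\le s)\le\Big(\frac{es\sqrt N}{N-k}\Big)^{N-k},\qquad\mathbb P\big(s_{\max}\ge2\sqrt N+s\big)\le e^{-s^2/2}.$$

Since $k\le N/2$, a given set of $k+1$ vectors $a_i$ violates the hypothesis of Theorem 4 with probability at most

$$(4e\theta)^{N/2}+e^{-N(1/\theta-2)^2/2}\le2\theta^{N/4}.$$

A union bound over all such sets gives probability at most $2n^{-13}$. On this event the simulator returns an arbitrary output. Otherwise it runs Algorithm 1. Part (a) follows, since $2n^{-13}+n^{-14}\le n^{-10}$.

For (b), at most $2T/k$ points ever become heavy. Each step reads at most two further points, and only when a fresh coin with probability $1/k$ succeeds. $\square$

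## B Theoretical analysis for the statistical lower bounds

We take $C$ large enough that Theorem 1 applies to $n+1$ points with the same $\beta_*$.

### B.1 Proof of Theorem 2

Each mask is truncated with probability at most $(2/e)^{N/2}\le n^{-12}$. Ignoring the truncation therefore costs at most $n^{-10}$.

The masked labels $\tilde y_i=s_iy_i$ are uniform signs, independent of the masks and of the pairs $(x_i,y_i)$. The procedure draws them itself. Up to the factor $1/4$, the kernel matrix has the form (1) with

$$H_{ij}=\beta\,\tilde y_i\tilde y_j\,y_iy_j\,K_0(x_i,x_j).$$

Apply Theorem 1. The unread pairs are independent of everything seen so far, so each read can be answered with a fresh example from the relevant sample. For a test input, the procedure draws the sign $s$ itself.

Stop if more than $m$ examples are needed. This requires $Z\ge m/3\ge6\,\mathbb EZ$, which has probability at most $2^{-m/3}$ by the Chernoff bound. $\square$

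### B.2 Proof of Theorem 3

For the upper bound, read $\mathsf S(d,R,\epsilon)$ examples and the test input as in Section 2.1.

For the lower bound, take a $(2d,2R/\sqrt\beta,\epsilon)$-accurate learner making $T$ evaluations. Let $K_0$ have rank at most $d$. The function $sf(x)$ has the same risk on the masked problem as $f$ has on the original one. So the expected loss of the learner on the masked problem is at most $\inf_{\|f\|\le R}\mathcal E(f)+\epsilon$, where the norm is that of $K_0$.

Apply Theorem 2 with $m=\lceil\max\{18T/k,\,3\log_2(2/\epsilon)\}\rceil$, and multiply the prediction by the sign $s$ of the test input. The simulation error is at most $\epsilon$, and the loss of a prediction is at most $1$. The resulting learner is $(d,R,2\epsilon)$-accurate, so $\mathsf S(d,R,2\epsilon)\le m$. $\square$

### B.3 Proof of Corollary 1

In (a), (b) and (c), the kernel $K_0(x,x')=\mathbf 1\{x=x'\}$ is defined on a finite set $[d']$.

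For (a) and (b), let $x$ be uniform and $\mathbb E[y\mid x]=\eta\zeta_x$, with independent random signs $\zeta_x$. Let $m=\lfloor d'/(8\eta^2)\rfloor$. Condition on the test input $x_0$ and on all signs other than $\zeta_{x_0}$. The laws of $m$ examples under $\zeta_{x_0}=\pm1$ each have chi-squared divergence $(1+\eta^2/d')^m-1\le1/4$ from the law with $\zeta_{x_0}=0$. They are thus within total variation distance $1/2$ of each other. So any prediction from $m$ examples fails to have the sign of $\zeta_{x_0}$ with probability at least $1/4$.

By Theorem 2, if $T\le km/18$ and $m,n$ are large, the learner fails on the masked problem with probability at least $1/8$. Its expected excess risk is then at least $\eta^2/8$ for some $\zeta$. We take $\eta^2=16Ad/n$, so that this exceeds $Ad/n$. It remains to choose the parameters so that the masked problem satisfies the assumptions. For the kernel (3), its regression function has squared norm at most $4d'\eta^2/\beta$.

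**(a)** Take $d'=N=d$, $k=\lfloor d/(12C)\rfloor$ and $\beta=\beta_*\ge2^{-C}d^{-3}n^{-1/12}$. The squared norm is at most $64A\,2^Cd^5n^{-11/12}$, which is at most $1$ for large $n$. Hence $T>km/18\gtrsim nd$.

**(b)** Take

$$d'=\lfloor c_1d\rfloor,\qquad N=\lfloor c_2d'^{(\alpha-1)/(\alpha+2)}\rfloor,\qquad k=\lfloor N/\log n\rfloor,\qquad\beta=(N/d')^{\alpha-1}.$$

For small $c_2$ we have $\beta\le\beta_*$. Multiply the kernel (3) by $2^{-\alpha}N^{1-\alpha}$. The covariance is block diagonal, with $N$ eigenvalues at most $N^{-\alpha}$ and $d'$ eigenvalues at most $(2d')^{-\alpha}$. So $\sigma_j\le j^{-\alpha}$ for all $j$. The squared norm is now at most $2^{\alpha+2}d'^{\alpha}\eta^2$, which is at most $1$ for small $c_1$. Since $m\asymp n$, we get $T\gtrsim nN/\log n$.

**(c)** Take $d'=d$ and use the unlabeled version of (3). Two distributions on $[d]$ at $\ell_1$ distance at least $\epsilon$ are separated by a function of $x$ bounded by $1$, and this function lies in the kernel space. Distinguishing this case from equality with probability $2/3$ requires $\Omega(\max\{d^{2/3}\epsilon^{-4/3},d^{1/2}\epsilon^{-2}\})$ examples [16]. Theorem 2 does it with at most $18T/k+12$ examples from each distribution.

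**(d)** Let $x\in\{0,1\}$ equal $1$ with probability $1/D$, and use the unlabeled version of (3) with $K_0(x,x')=xx'$. The truncated masks are centered and isotropic, with $\|u\|^2\le2$ and $\mathbb E\|u\|^2\ge2/3$. This gives $d_\infty\le3d+D$.

If no center has $x=1$, then $\|(I-P)C_\rho^{1/2}\|^2\ge\beta/(4D)>\lambda$. Let $m=\lfloor D/8\rfloor$. An algorithm that reads $m$ points and names at most $D/8$ centers includes a point with $x=1$ with probability at most $1/4$. Suppose $T\le km/18$, and apply Theorem 1 with the truncation and stopping rule of Section B.1. The success probability is then at most $1/4+2^{-m/3}+2n^{-10}<1/2$. $\square$
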